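# Distributed Sensing of Sparse Time-Varying Filters: A K/(K+1) Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observe the input and the output of an unknown filter and send fixed linear measurements to a central decoder. The input, of length $N$, is unknown as well. If the filter has $K$ taps and is time invariant, about $K$ measurements per sensor are known to identify it. We determine the cost when each of the $K<N$ paths has one of $L$ integer delays and one of $D$ integer Doppler shifts. For almost sure exact identification, the optimal number of measurements over all linear sensors is $K+\min(L,D)^{K/(K+1)}$, up to absolute constants. For approximate identification we take a white Gaussian input, Gaussian gains, uniformly placed paths and a fixed $K\le LD/2$. A mean squared error of $N^{-a}$, for fixed $a\ge1$, then costs $(1+LD/N)^{K/(K+1)}$ measurements, up to a factor $O(\log^3N)$. A polynomial-time algorithm that tolerates noise attains this bound. Below the threshold, every linear design has an error floor even without noise.

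## 1. Introduction

Suppose that one receiver hears an unknown waveform directly, while a second hears a few echoes of it. The receivers cannot talk to each other. Each forwards a fixed set of linear measurements to a decoder, which must find the echoes. How many measurements does this take?

Hormati, Roy, Lu and Vetterli [1, 2] studied this setup for a time-invariant filter with $K$ taps, as a sampling counterpart of Slepian–Wolf coding [3] and a relative of distributed compressed sensing [4]. Their reconstruction scheme and their localization experiment both rest on one fact. Although neither signal is compressible, the filter can be identified from $O(K)$ Fourier coefficients of each. Compressive shift retrieval [5] and compressive blind deconvolution [6] use the same mechanism: all delays have the same eigenvectors, so the sensors can agree in advance on what to measure.

Motion adds Doppler shifts, and the common eigenvectors disappear. The theory of time-varying channels does not say what happens then, because it assumes that the decoder knows the input. Under that assumption, the criterion of Kailath and Bello [7, 8] asks for a delay–Doppler region of area at most one. Sparsity removes the restriction on the size of the region in which the paths may lie [9, 10]. To our knowledge, the cost of identification when the input must also be compressed has not been determined.

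We find that this cost obeys a power law with exponent $K/(K+1)$. The base of the power is the *width* of the delay–Doppler region for exact identification. It is the *area* of the region for highly accurate identification under a Gaussian model. In particular, suppose all delays and Doppler shifts are possible and $\log N\ll K\ll N$. Then learning the $K$ paths exactly costs asymptotically as much as recovering both signals in full.

Section 2 sets up the model. Section 3 gives the bounds, first for exact and then for approximate identification. The exact converse comes from an inequality on intersections of subspaces that holds for any group of transformations. Section 4 describes the efficient scheme. Section 5 discusses passive radar and paths off the grid.

## 2. The Correlation Model

We work with complex baseband signals of length $N\ge2$ and write $X_1,X_2\in\mathbb C^N$ for their unitary DFTs. Indices are taken modulo $N$, and $\omega=e^{2\pi i/N}$. A path $g=(\tau,\nu)\in\mathbb Z_N^2$ with delay $\tau$ and Doppler shift $\nu$ acts by

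$$(\pi(g)X)[m]=\omega^{-\tau m}X[m-\nu].$$

The matrices $\pi(g)$ are unitary, and $\pi(g)\pi(g')$ is a scalar multiple of $\pi(g+g')$. They form an orthogonal basis of $\mathbb C^{N\times N}$. Parseval's identity in this basis gives, for orthogonal projections $P$ and $Q$,

$$\sum_{g\in\mathbb Z_N^2}\|P\pi(g)Q\|_F^2=N\operatorname{rank}P\operatorname{rank}Q. \tag{1}$$

**Definition 1 (Correlation Model).** Let $1\le L,D\le N$ and $\Sigma=\{0,\dots,L-1\}\times\{0,\dots,D-1\}$. Let $1\le K\le\min(LD,N-1)$. The signals satisfy

$$X_2=HX_1,\qquad H=H_c=\sum_{g\in S}c_g\pi(g),$$

where $X_1$, the set $S\subset\Sigma$ of $K$ paths, and the gains $c\in\mathbb C^S$ are unknown. Sensor $i$ sends $y_i=A_iX_i$, where $A_i\in\mathbb C^{M_i\times N}$ is fixed.

The case $D=1$ is the complex version of the model in [1]. Throughout, we put

$$W=\min(L,D),\qquad \Lambda=\frac{LD}{N},\qquad \alpha=\frac K{K+1},\qquad M=M_1+M_2 .$$

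We call $W$ the width of $\Sigma$ and $\Lambda$ its area. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. A subscript indicates dependence on a parameter. We extend $c$ by zero outside $S$.

## 3. Bounds

### 3.1 Almost Sure Identification

**Definition 2 (Almost Sure Achievability).** A pair $(M_1,M_2)$ is achievable if there are matrices $A_1,A_2$ and a Borel decoder that, for every $S$, returns $H$ for Lebesgue almost every $(X_1,c)$. Let $M^*$ be the least achievable value of $M_1+M_2$.

**Theorem 1.** *For all parameters in Definition 1,*

$$\tfrac15\,(K+W^{\alpha})\le M^*\le15\,(K+W^{\alpha}). \tag{2}$$

*The lower bound also holds if the decoder only has to succeed with probability $1/4$, when $S$ is uniformly random and $(X_1,c)$ has any density given $S$.*

*Moreover, a pair with $M_1\ge M_2$ is achievable*

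- *only if $M_2\ge K$ and $M_1\ge\frac18W(K/M_2)^{1/K}$;*
- *if $M_2\ge2K$ and $M_1\ge128\,W(K/M_2)^{1/K}$.*

We begin with the converse. Exact information about $H$ comes from functionals measured at sensor 2 that, when pulled back through $H$, are also measured at sensor 1. The first lemma limits how often this can happen.

Measurement functionals are row vectors, so operators act on them from the right. Let $G$ be any group that acts on a vector space by invertible maps $v\mapsto v\pi(g)$, with $\pi(g)\pi(h)$ a scalar multiple of $\pi(gh)$. For finite nonempty sets $B,\Sigma\subset G$, define

$$\gamma(B)=\min_{v\ne0}\dim\operatorname{span}\{v\pi(b):b\in B\},\qquad \Delta(\Sigma)=\sup_B\frac{\gamma(B)\,|\Sigma|}{|\Sigma B|}.$$

**Lemma 1.** *For all finite-dimensional subspaces $U$ and $V$,*

$$\frac1{|\Sigma|}\sum_{g\in\Sigma}\dim\big(V\pi(g)\cap U\big)\le\frac{\dim U\,\dim V}{\Delta(\Sigma)}.$$

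The passage from growth to small overlap is in the spirit of the isoperimetric inequality of Coulhon and Saloff-Coste [11]. The proof uses extremal subspaces, as in the linear form of Hamidoune's method [12], and the monotonicity of maximizers of supermodular functions [13].

*Proof.* Assume $V\neq0$. Fix $B$ and a number $0<t<\gamma(B)/(|\Sigma B|\dim V)$. For a finite set $E\subset G$ and a finite-dimensional subspace $P$, put

$$f_E(P)=t\sum_{g\in E}\dim\big(V\pi(g)\cap P\big)-\dim P .$$

Since $(V\pi(g)\cap P)+(V\pi(g)\cap Q)\subset V\pi(g)\cap(P+Q)$, we have

$$f_E(P+Q)+f_E(P\cap Q)\ge f_E(P)+f_E(Q).$$

We have $f_E(0)=0$, and $f_E(P)\ge0$ forces $\dim P\le t|E|\dim V$. Thus $f_E$ takes finitely many nonnegative values and attains its maximum.

Let $P$ maximize $f_\Sigma$, and let $Q$ be a maximizer of $f_{\Sigma B}$ of largest dimension. For $b\in B$, the space $P_b=P\pi(b)$ maximizes $f_{\Sigma b}$. Because $\Sigma b\subset\Sigma B$,

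$$f_{\Sigma B}(P_b+Q)-f_{\Sigma B}(Q)\ \ge\ f_{\Sigma b}(P_b+Q)-f_{\Sigma b}(Q)\ \ge\ f_{\Sigma b}(P_b)-f_{\Sigma b}(P_b\cap Q)\ \ge\ 0 .$$

So $P_b+Q$ also maximizes $f_{\Sigma B}$, and therefore $P_b\subset Q$ for every $b\in B$.

If $P\ne0$, this gives $\gamma(B)\le\dim Q\le t|\Sigma B|\dim V$, contrary to the choice of $t$. Hence $P=0$ and $f_\Sigma(U)\le0$. Let $t$ increase to its upper limit and optimize over $B$. ∎

For the rectangle of Definition 1,

$$\Delta(\Sigma)\ge\max(W/4,\ \Lambda). \tag{3}$$

To see this, let $B_n=\{0,\dots,n-1\}^2$ and let $E_n$ be the span of $v\pi(B_n)$, where $v\ne0$. If $E_{n+1}=E_n$, then $E_n$ is invariant under $\pi(1,0)$ and $\pi(0,1)$. It is then invariant under all matrices, so it is the whole space. Hence $\gamma(B_n)\ge\min(n,N)$. Since $|\Sigma+B_W|\le4LD$, we obtain $\Delta\ge W/4$. The choice $B=\mathbb Z_N^2$ gives $\Delta\ge\Lambda$.

**Proposition 1.** *Let any group act on $\mathbb C^N$ as above, and let $\Delta=\Delta(\Sigma)$. Let $S$ be a uniformly random $K$-subset of $\Sigma$, and let $(X_1,c)$ have a density given $S$. For all $A_1,A_2$ and every decoder, the probability of returning $(S,c)$ is zero if $\min(M_1,M_2)<K$. In all cases it is at most*

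$$\frac{M_1M_2\,(M_1+M_2)^{K-1}}{K\,\Delta^K}. \tag{4}$$

*Proof.* We may discard dependent rows of each $A_i$. Let $U$ and $V$ be the row spaces of $A_1$ and $A_2$. For any $S\subset\Sigma$, define

$$n(S)=\min_{c\in\mathbb C^S}\dim\{v\in V:vH_c\in U\}.$$

This number does not increase when $S$ grows. In particular, $n(S)\le\min(M_1,M_2)$ for nonempty $S$.

*Step 1: if $|S|=K$ and $n(S)<K$, the decoder succeeds only on a null set.* Let $G_c$ be the matrix obtained by stacking $A_1$ and $A_2H_c$. Its left kernel is isomorphic to $\{v\in V:vH_c\in U\}$, so its largest possible rank is $M-n(S)$. Put $\Psi(X,c)=G_cX$. Outside a proper algebraic set, both $G_c$ and the differential $d\Psi$ have their largest possible ranks.

At such a point, $\dim\ker d\Psi\ge N+K-M$. The kernel vectors that leave $c$ unchanged form a space of dimension $N-M+n(S)$, which is smaller. Hence some coordinate of $c$ has a nonzero derivative along the fiber of $\Psi$.

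By the constant rank theorem, there are local coordinates in which the fibers are parallel planes. The decoder is constant on each fiber, so locally it is correct on at most a hypersurface of that fiber. Fubini's theorem and a countable cover prove the claim.

*Step 2: the effect of one more path.* Given $S$, choose $H$ attaining $n(S)$, and put

$$V'=\{v\in V:vH\in U\},\qquad U'=U+VH.$$

Then, for every $g$,

$$n(S\cup\{g\})\le\dim\big(V'\pi(g)\cap U'\big). \tag{5}$$

This is a form of the rank perturbation argument of Flanders [14]. For each $t\ne0$, choose a subspace $V_t\subset V$ of dimension $n(S\cup\{g\})$ such that $V_t(H+t\pi(g))\subset U$. Then $V_t\pi(g)\subset U'$. By compactness, $V_t$ converges along some sequence $t\to0$ to a subspace $V_*$ of the same dimension. The limit satisfies $V_*H\subset U$ and $V_*\pi(g)\subset U'$, which proves (5).

*Step 3: averaging.* Draw $g_1,\dots,g_K$ independently and uniformly from $\Sigma$, and put $n_k=n(\{g_1,\dots,g_k\})$. Lemma 1 gives $\mathbb E\,n_1\le M_1M_2/\Delta$. The spaces $V'$ and $U'$ in (5) do not depend on $g$, and $\dim U'\le M$. So Lemma 1 also gives

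$$\mathbb E\,n_{k+1}\le(M/\Delta)\,\mathbb E\,n_k.$$

Complete $\{g_1,\dots,g_K\}$ at random to a $K$-subset $S$. This set is uniform, and $n(S)\le n_K$. By Step 1, the probability of success is at most $\Pr[n(S)\ge K]\le\mathbb E\,n_K/K$, which gives (4). ∎

For achievability, we need an output band whose $K$ input bands have all been measured, whatever the Doppler shifts are. Singer's difference sets [15] provide this. Alon, Bukh and Sudakov [16] used them in the same way to build small sets that contain a translate of every set of a given size.

**Lemma 2.** *For every $R\ge0$ and every prime $p$, there are an integer $q\le2p^K$ and a set $Z$ of at most $(R+2q)/p$ integers with the following property. For all integers $a_1,\dots,a_K\in[0,R]$, some $j\in\{0,\dots,q-1\}$ satisfies $j-a_k\in Z$ for all $k$.*

*If $R\ge1$, this property can be obtained with $q\le2R^\alpha$ and $|Z|\le4R^\alpha$.*

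*Proof.* Let $\xi$ generate the multiplicative group of $\mathbb F_{p^{K+1}}$, and put $q=1+p+\dots+p^K$. The set of integers $u$ with $\operatorname{Tr}(\xi^u)=0$ has period $q$, with $(q-1)/p$ elements per period. Let $Z$ be its intersection with $[-R,q)$, an interval covered by at most $R/q+2$ periods.

The $K$ equations $\operatorname{Tr}(\xi^{-a_k}y)=0$ are linear over $\mathbb F_p$ on a space of dimension $K+1$. They have a nonzero solution $y=\xi^j$, and we may reduce $j$ modulo $q$.

For the last assertion, put $\rho=R^{1/(K+1)}$. If $\rho\ge2$, take a prime $p\in(\rho/2,\rho]$. Otherwise take $q=1$ and let $Z$ contain all integers in $[-R,0]$. ∎

**Lemma 3.** *For almost every $X$, any $K+1$ of the vectors $\pi(g)X$ are linearly independent on any $K+1$ consecutive coordinates.*

*Proof.* Malikiosis [17] proved that for every $N$ there is an $X\in\mathbb C^N$ such that any $N$ of the $N^2$ vectors $\pi(g)X$ are independent. Fix $K+1$ paths. The matrix with rows $r_m=(\omega^{-\tau m}X[m-\nu])_{(\tau,\nu)}$ therefore has rank $K+1$ over the field of rational functions in $X$.

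Substitute $X[n]\mapsto X[n+1]$ and multiply each column by its factor $\omega^{-\tau}$. This operation preserves linear dependence and takes $r_m$ to $r_{m+1}$. So if one row lies in the span of the $k$ rows before it, then every row does, and the rank is at most $k$. Hence any $K+1$ consecutive rows have a determinant that is a nonzero polynomial in $X$. There are finitely many such determinants. ∎

**Proposition 2.** *Put $b=K+1$. The pair $(\min(N,W+K),\,b)$ is achievable. So is $(2b|Z|,\,bq)$, whenever $q$ and $Z$ have the property in Lemma 2 for $R=W/b$.*

*Proof.* We may assume $W=D$. Indeed, in the time domain $\pi(\tau,\nu)$ acts as a scalar multiple of $\pi(-\nu,\tau)$, and the argument below places no restriction on the first coordinate of a path.

For the second pair, sensor 2 sends $X_2$ on the blocks $J_j=[jb,(j+1)b)$, $0\le j<q$. Sensor 1 sends $X_1$ on the intervals $((u-1)b,(u+1)b)$, $u\in Z$. Call a path $(\tau,\nu)$ *visible* in block $j$ if $j-\lfloor\nu/b\rfloor\in Z$. For such a path $g$, the decoder knows $\pi(g)X_1$ on $J_j$. By Lemma 2, all $K$ true paths are visible in some common block.

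For the first pair, use only $J_0$, and let sensor 1 send $X_1[m]$ for $-W<m\le K$. All paths are then visible.

The decoder searches for a block, and a set $S'$ of $K$ paths visible in it, that fit the output on that block exactly. The true filter gives such a fit. Fix $X_1$ as in Lemma 3. If $S'=S$, the gains are determined uniquely. If $S'\ne S$, the column of any $g\in S\setminus S'$ lies outside the span of the columns of $S'$. A fit then confines $c$ to a proper subspace of $\mathbb C^S$. There are finitely many blocks and sets $S'$, so this happens only on a null set. ∎

*Proof of Theorem 1.* Suppose the success probability is at least $1/4$. Proposition 1 gives $M\ge2K$. Together with $M_1M_2\le M^2/4$ and (3), it gives $M^{K+1}\ge(W/4)^K$. Thus $M\ge W^\alpha/4$, and the lower bound in (2) follows.

If $W<b$, the first pair in Proposition 2 has sum at most $3K+1$. Otherwise, by Lemma 2, the second pair can be chosen with sum at most

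$$10b(W/b)^\alpha=10\,b^{1/b}W^\alpha<15W^\alpha.$$

Now let $M_1\ge M_2$. The necessary conditions follow from Proposition 1, (3) and $M\le2M_1$. For sufficiency, put $\rho=(M_2/2b)^{1/K}$, so that the hypothesis implies $M_1\ge32W/\rho$. If $\rho<16$, then $M_1\ge W+K$ and the first pair in Proposition 2 applies. Otherwise, use Lemma 2 with a prime $p\in(\rho/2,\rho]$. Then $bq\le M_2$ and

$$2b|Z|\le\frac{2W+4bq}{p}\le\frac{4W}\rho+\frac{M_2}2\le M_1 . \qquad∎$$

The bound $M\ge W^\alpha/4$ remains true if only $S$ is wanted almost surely, provided $K<LD$. If $n(S)=0$, then $G_c$ is onto for almost every $c$, so the decoder must answer $S$ on almost all data. This can hold for at most one $S$. Hence $\mathbb E\,n(S)\ge1/2$, and Step 3 gives the bound.

### 3.2 Approximate Identification

Theorem 1 leaves open whether far fewer measurements could give a tiny, nonzero error. We study this question under a Gaussian model.

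**Definition 3 (Optimal Error).** Let $g_1,\dots,g_K$ be drawn uniformly from $\Sigma$ without replacement. Let their gains $c_1,\dots,c_K$ and the entries of $X_1$ be independent standard complex Gaussian variables, independent of the paths. Let $\mathcal E(M_1,M_2)$ be the infimum of $\mathbb E\|\hat c-c\|_2^2$ over all $A_1,A_2$ and all estimates $\hat c\in\mathbb C^\Sigma$ based on noiseless measurements.

**Theorem 2.** *If $K\le LD/2$ and $M_1+M_2\le\Lambda^\alpha/4$, then*

$$\mathcal E(M_1,M_2)\ \ge\ \kappa_K\min\Big(1,\frac{\Lambda}{M_1M_2}\Big). \tag{6}$$

*Proof.* We may take the rows of $A_1$ and $A_2$ to be orthonormal bases of $U$ and $V$. Write $P_E$ for the orthogonal projection onto $E$. The event

$$1\le|c_1|\le2,\qquad |c_k|/128\le|c_{k+1}|\le|c_k|/64\quad(1\le k<K) \tag{7}$$

has a positive probability that depends only on $K$. Fix gains that satisfy (7).

*Step 1: a quantitative form of (5).* Put $H_k=\sum_{l\le k}c_l\pi(g_l)$, $U_k=U+VH_k$ and $\eta_k=|c_k|/8$. Consider the map $v\mapsto vH_kP_{U^\perp}$ on $V$. Let $V_k\subset V$ be the span of its singular vectors with singular value below $\eta_k$. Set $V_0=V$ and $U_0=U$.

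Let $v\in V_{k+1}$ be a unit vector. Then $vH_{k+1}$ is within $|c_{k+1}|/8$ of $U$. Since $vH_k\in U_k$, the vector $v\pi(g_{k+1})$ is within $1/8$ of $U_k$. For $k\ge1$, we also have

$$\operatorname{dist}(vH_k,U)\le\tfrac98|c_{k+1}|\le\tfrac9{64}\eta_k ,$$

so $v$ is within $9/64$ of $V_k$. This last statement is trivial for $k=0$. Consequently,

$$\|vP_{V_k}\pi(g_{k+1})P_{U_k}\|\ge1-\tfrac18-\tfrac9{64}>2^{-1/2}.$$

Summing squares over an orthonormal basis of $V_{k+1}$ gives

$$\dim V_{k+1}\le2\,\|P_{V_k}\pi(g_{k+1})P_{U_k}\|_F^2 .$$

Given the earlier paths, each value of $g_{k+1}$ has probability at most $2/(LD)$. By (1), the conditional mean of $\dim V_{k+1}$ is at most $4\dim V_k\dim U_k/\Lambda$. Therefore

$$\Pr[V_K\ne0]\le\frac{4M_1M_2}{\Lambda}\Big(\frac{4M}\Lambda\Big)^{K-1}\le\frac1{16}.$$

*Step 2: a common phase of the gains is hard to see.* Write

$$y_2=Ty_1+z,\qquad T=A_2HA_1^*,\qquad z=A_2HP_{U^\perp}X_1 .$$

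The vector $z$ is circular Gaussian and independent of $y_1$. If $V_K=0$, its covariance is at least $\eta_K^2I$.

By (1) and Minkowski's inequality, $\mathbb E\|T\|_F^2\le\|c\|_1^2M_1M_2/\Lambda$. Also $\|c\|_1\le2|c_1|$. So with probability at least $7/16$ over the paths,

$$V_K=0\quad\text{and}\quad\|T\|_F^2\le8|c_1|^2M_1M_2/\Lambda. \tag{8}$$

Choose $\theta$ so that $\delta=|e^{i\theta}-1|$ satisfies

$$\delta^2=2^{-10}\,128^{-2K}\min\big(1,\Lambda/(M_1M_2)\big).$$

Replacing $c$ by $e^{i\theta}c$ multiplies $T$ by $e^{i\theta}$ and leaves the law of $(y_1,z)$ unchanged. Under (7) and (8), the Kullback–Leibler divergence between the two laws of the data is at most $\delta^2\|T\|_F^2/\eta_K^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For every $\hat c$, we have $\|\hat c-c\|^2+\|\hat c-e^{i\theta}c\|^2\ge\delta^2/2$. Integrating against the smaller of the two densities shows that the two conditional risks sum to at least $\delta^2/4$. The prior on $c$ is invariant under multiplication by $e^{i\theta}$, so averaging over gains and paths gives (6). ∎

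For $L=D=N$ and fixed $K$, a subsampled correlator attains this floor up to one logarithm.

**Proposition 3.** *For $1\le M_1,M_2\le N$, we have $\mathcal E(M_1,M_2)\le CK^3N\log N/(M_1M_2)$.*

*Proof.* Sensor $i$ sends $X_i$ on a set $\Omega_i$ that contains each index independently with probability $p_i=M_i/2N$. Put $s=Np_1p_2$. If $s<\log N$, the estimate $\hat c=0$ suffices, so assume $s\ge\log N$. For $g=(\tau,\nu)$, define

$$\Gamma(g,g')=\frac1s\sum_{m\in\Omega_2,\ m-\nu\in\Omega_1}\overline{(\pi(g)X_1)[m]}\;(\pi(g')X_1)[m].$$

The decoder can compute $\Gamma c$ from its data, and $\mathbb E\,\Gamma=I$.

View an entry of $s\Gamma$ as a sum over all $m$, with indicators for the two membership conditions. Each term shares a random variable with at most two others. The terms can thus be split into three classes of independent terms. Their $k$th absolute moments are at most $p_1p_2\,k!$. The moment form of Bernstein's inequality [18, Theorem 2.10], applied to the real and imaginary parts in each class, gives

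$$\Pr\big[\,|(\Gamma-I)(g,g')|>t\,\big]\le12\,e^{-\kappa s\min(t,t^2)}. \tag{9}$$

There are at most $N^4$ entries, so $\mathbb E\max_{g,g'}|(\Gamma-I)(g,g')|^2\le C\log N/s$.

Let $\hat c$ keep the $K$ largest entries of $\Gamma c$, and put $e=\|\Gamma c-c\|_\infty$. A kept entry has error at most $e$, and a discarded true gain has modulus at most $2e$. Thus $\|\hat c-c\|_2^2\le5Ke^2$. Since $\mathbb E\|c\|_1^2\le K^2$, the claimed bound holds on average over the sets $\Omega_i$.

Both sets satisfy $|\Omega_i|\le M_i$ with probability at least $1/4$. So some admissible choice has at most four times the average error. ∎

Take $L=D=N$, fixed $K\ge2$ and $M_1=M_2$. Up to a logarithm, the optimal error decays like $N/M^2$ from $M\asymp\sqrt N$ to $M=N^\alpha/4$. By Theorem 1, a further constant factor in $M$ brings it to zero.

## 4. Distributed Sensing Algorithm

The decoder in Proposition 2 uses exhaustive search, and we gave no noise bound for it. We now replace Fourier coefficients by short-time Fourier coefficients at random positions. The windows last about as long as the delay spread. This leaves only $O(1+\Lambda)$ Doppler cells to be covered by Lemma 2.

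**Proposition 4.** *Let $0<\varepsilon\le1/(80\sqrt K)$ and $\lambda=\log(N/\varepsilon)$, and assume $K^2\lambda\le\kappa N$. There are fixed matrices with unit-norm rows and*

$$M_1+M_2\le CK^2\lambda^3(1+\Lambda)^\alpha,$$

*and a decoder using $\operatorname{poly}(N,\lambda)$ arithmetic operations, with the following property. Let $X_1$ be standard complex Gaussian. With probability at least $1-\varepsilon$, for every filter in Definition 1 and every additive error of modulus at most $\sigma\le\kappa/\sqrt{K\lambda}$ per measurement,*

$$\|\hat c-c\|_2\le C\big(\varepsilon+\sigma\sqrt\lambda\big)\big(1+\|c\|_1\big).$$

*Proof.* *The window.* Put $F=\lceil N/L\rceil$ and $\ell=\lceil C\lambda\rceil$. Let $\beta$ be the $\ell$-fold convolution of the uniform distribution on $\{0,\dots,F-1\}$. Let $w\ge N^{-1/2}$ be the Euclidean norm of its periodization modulo $N$. The functionals

$$Y(t,f;X)=w^{-1}\sum_{m\in\mathbb Z}\beta[m]\,\omega^{tm}X[f+m]$$

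have unit norm. Direct calculation gives

$$Y(t,f;\pi(g)X)=\omega^{-\tau f}\,Y(t-\tau,f-\nu;X), \tag{10}$$

$$\frac1{N^2}\sum_{t,f\in\mathbb Z_N}Y(t,f;X)\,\overline{Y(t,f;X')}=\frac{\langle X,X'\rangle}N. \tag{11}$$

*One cell needs few measurements.* Put $d=210\ell$. Let $E(t,f)$ be the span of the functionals

$$X\mapsto\sum_{0\le n<(\ell+1)F}n^k\,\omega^{tn}X[f+n],\qquad0\le k<d .$$

We claim that, for $0\le\tau<L$ and $0\le h<F$,

$$\operatorname{dist}\big(Y(t-\tau,f+h;\cdot),\,E(t,f)\big)\le N^{3/2}(\ell+1)2^{1-\ell}. \tag{12}$$

Up to a phase and the factor $w^{-1}$, this functional has the displayed form with $n^k$ replaced by

$$\beta[n-h]\,\omega^{-\tau n}=\int_{-1/2}^{1/2}\hat\beta(s)\,e^{-2\pi ihs}\,e^{2\pi in(s-\tau/N)}\,ds .$$

Here $|\hat\beta(s)|\le\min(1,(2F|s|)^{-\ell})$, so the range $|s|\ge1/F$ contributes at most $2^{-\ell}$.

On the remaining range, $|2\pi n(s-\tau/N)|\le6\pi(\ell+1)<38\ell$. Taylor's formula then approximates the last exponential by a polynomial in $n$ of degree less than $d$, with error at most $(38\ell)^d/d!\le2^{-d}$. Summing the errors over $n$ and using $F\le N$ proves (12).

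*The measurements.* Take $q$ and $Z$ from the last assertion of Lemma 2, with $R=1+\Lambda$. Draw $b=\lceil CK^2\lambda^2\rceil$ independent uniform points $(t_r,f_r)\in\mathbb Z_N^2$. For each $r$:

1. Sensor 2 sends $Y(t_r,f_r+jF;X_2)$ for $0\le j<q$.
2. Sensor 1 applies an orthonormal basis of $E(t_r,f_r+uF)$ to $X_1$, for each $u\in Z$.

The total is at most $b(q+d|Z|)$, as required.

For each $j$, define the $b\times LD$ matrix

$$\Phi_j[r,g]=b^{-1/2}\,Y(t_r,f_r+jF;\pi(g)X_1).$$

Sensor 2 provides a vector $\tilde y_j$ with $\|\tilde y_j-\Phi_jc\|_2\le\sigma$.

*Conditioning.* Use (9), whose proof also applies when $p_1=p_2=1$, and the Gaussian tail bound. With probability at least $1-\varepsilon/2$, the following hold:

- the Gram matrix of the vectors $\pi(g)X_1/\sqrt N$ is entrywise within $1/(48K)$ of $I$;
- $|Y(t,f;X_1)|^2\le3\lambda$ for all $t,f$.

Given such an $X_1$, each entry of $\Phi_j^*\Phi_j$ is an average of $b$ independent terms. They have modulus at most $3\lambda$, second moment at most $6\lambda$, and mean given by (11). By Bernstein's inequality and a union bound, all these entries are within $1/(24K)$ of those of $I$, except with probability $\varepsilon/2$. By averaging, we can fix the points $(t_r,f_r)$ so that all of this holds with probability at least $1-\varepsilon$ over $X_1$.

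On this event, any set of at most $3K$ columns of $\Phi_j$ has Gram matrix within $1/8$ of $I$ in operator norm.

*Decoding.* Call $g=(\tau,\nu)$ visible at $j$ if $j-\lceil\nu/F\rceil\in Z$. By (10), (12) and $\|X_1\|^2\le2N$, the decoder can compute each visible column of $\Phi_j$ with Euclidean error at most

$$\sigma'=\varepsilon+\sigma\sqrt d\le1/(40\sqrt K).$$

Let $\tilde\Phi_j$ consist of these computed columns. Any set of at most $3K$ of them has Gram matrix within $1/4$ of $I$.

For each $j$, start from $c^0=0$ and run $\ell$ steps of iterative hard thresholding [19]. That is, $c^{k+1}$ keeps the $K$ largest entries of

$$z^k=c^k+\tilde\Phi_j^*(\tilde y_j-\tilde\Phi_jc^k).$$

Return the result with the smallest residual $\|\tilde y_j-\tilde\Phi_jc^\ell\|_2$ over all $j$.

Put $e=\sigma'(1+\|c\|_1)$. By Lemma 2, there is a $j$ at which all true paths are visible, and there $\|\tilde y_j-\tilde\Phi_jc\|_2\le e$. Let $J$ be the union of the supports of $c$, $c^k$ and $c^{k+1}$. Since $c^{k+1}$ is a best $K$-term approximation of $z^k$,

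$$\|c^{k+1}-c\|_2\le2\|(z^k-c)_J\|_2\le\tfrac12\|c^k-c\|_2+\sqrt5\,e .$$

The residual at this $j$, and hence the smallest residual, is therefore at most $C(2^{-\ell}\|c\|_2+e)$.

Finally, let $\hat c$ be returned from index $j$, with residual $\varrho$. Then

$$\sqrt{7/8}\,\|\hat c-c\|_2\le\|\Phi_j(\hat c-c)\|_2\le\varrho+\sigma+\sigma'\|\hat c\|_1\le\varrho+e+\sigma'\sqrt{2K}\,\|\hat c-c\|_2 .$$

Since $\sigma'\sqrt{2K}<1/20$ and $2^{-\ell}\le\varepsilon$, the result follows. ∎

Together with Theorem 2, this determines the cost of high accuracy.

**Theorem 3.** *Fix $K$ and $a\ge1$. Let $N$ be sufficiently large and $LD\ge2K$. In the model of Definition 3, the least $M=M_1+M_2$ for which $\mathcal E(M_1,M_2)\le N^{-a}$ satisfies*

$$\tfrac14\Lambda^\alpha\le M\le C_{K,a}\,(1+\Lambda)^\alpha\log^3N .$$

*Proof.* Suppose $M\le\Lambda^\alpha/4$. Since $\Lambda\le N$, (6) gives $\mathcal E\ge\kappa_KN^{-(K-1)/(K+1)}$. This exceeds $1/N$ for large $N$.

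For the upper bound, use Proposition 4 with $\sigma=0$ and $\varepsilon=N^{-3a}$. Project its output onto the ball of radius $\varepsilon^{-1/4}$. The failure event is independent of $c$ and contributes at most $C_K\sqrt\varepsilon$ to the mean squared error. On its complement, projection adds at most the distance from $c$ to the ball, whose mean square is at most $\sqrt\varepsilon\,\mathbb E\|c\|_2^4$. The total is at most $C_K\sqrt\varepsilon\le N^{-a}$. ∎

## 5. Application

In passive radar, a reference receiver records a broadcast that it does not control, and a surveillance receiver records reflections from moving targets. Definition 1 is the idealized narrowband model of this system.

With stationary targets, Proposition 2 identifies five reflections almost surely from 12 measurements in total. Now allow all delays and Doppler shifts, with $N=10^6$. By (3) and (4), the same task needs at least $(20N^5)^{1/6}>160{,}000$ measurements.

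More generally, for $L=D=N$, the same bounds and Proposition 2 give

$$N\Big(1-\frac{\ln N}{K+1}\Big)\le M^*\le N+K+1 .$$

The design behind the upper bound recovers both signals completely. So when $\log N\ll K\ll N$, asking only for the targets saves a vanishing fraction of the measurements.

Physical delays and Doppler shifts need not lie on a grid. Without Doppler shifts this causes no difficulty: for delays in a known bounded interval, annihilating filters [20] still work with $2K$ Fourier samples per sensor. When both parameters vary continuously, no finite design identifies the filter exactly.

**Proposition 5.** *Let the signals be Schwartz functions on $\mathbb R$, with $\pi(\tau,\nu)x(t)=e^{2\pi i\nu(t-\tau)}x(t-\tau)$. Let each sensor apply finitely many linearly independent tempered distributions. Then, for almost every choice of $K$ paths in $\mathbb R^2$ and their gains, the map $x\mapsto(A_1x,A_2Hx)$ is onto $\mathbb C^{M_1+M_2}$.*

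Every data vector is thus consistent with almost every filter, however small the allowed delay and Doppler intervals are.

*Proof.* Let $U$ and $V$ be the spans of the two families of distributions. The set $E=\{g:V\pi(g)\cap U\ne0\}$ is closed, by weak continuity and compactness of the unit sphere of $V$.

Let $h>0$ with $h^2$ irrational. The operators $\pi(h,0)$ and $\pi(0,h)$ commute up to the factor $e^{\pm2\pi ih^2}$. Taking determinants shows that they have no common invariant subspace of finite positive dimension. As in the proof of (3), the grid $B=h\{0,\dots,n-1\}^2$ therefore has $\gamma(B)\ge n$.

By Lemma 1, every translate of $B$ contains at most $4nM_1M_2$ points of $E$. Integrate over translates in a square of side $h$. It follows that $E$ has area at most $4nh^2M_1M_2$ in every axis-parallel square of side $nh$. Letting $n\to\infty$ with $1\le nh\le2$ shows that $E$ is null.

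If $g_1\notin E$, the map $v\mapsto vH_c\bmod U$ is injective on $V$ for $c=(1,0,\dots,0)$, and hence for almost every $c$. The $M_1+M_2$ functionals applied to $x$ are then linearly independent, so the measurement map is onto. ∎

## 6. Conclusions

The $O(K)$ identification of a sparse filter in [1] is the width-one case of a general law. For fixed linear sensors and paths on the grid, exact identification costs $K+W^{K/(K+1)}$ measurements, up to absolute constants. Under the Gaussian model with fixed $K$, high accuracy costs $(1+\Lambda)^{K/(K+1)}$, up to logarithms. The area in Kailath's criterion, which sparsity makes irrelevant when the input is known, thus governs the cost again once the input is sensed remotely.

Two questions remain open. First, we have described the sampling region, up to constants, only for $M_1\ge M_2$. Second, the converses use linearity. For $K=1$, the two quadratic measurements $\langle\pi(1,0)X_i,X_i\rangle$ and $\langle\pi(0,1)X_i,X_i\rangle$ at each sensor already reveal the delay and the Doppler shift almost surely. We do not know the cost of exact identification of several paths with polynomial sensors.
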